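# Identification of signed genetic networks by linearly many leaky gene disruptions and overexpressions under a stochastic model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Akutsu, Kuhara, Maruyama and Miyano proved that identifying a boolean network with $n$ genes and indegree $D$ can require $\Omega(n^D)$ experiments if each experiment perturbs a bounded number of genes. We show that this barrier disappears when genes are noisy and update asynchronously. We assume that each input is an activator or a repressor, and that noise levels, interaction strengths and update rates lie between positive constants. We also assume that perturbations are leaky: a perturbed gene ignores its inputs but still fluctuates. For fixed $D$, every such network is identified, with high probability and in polynomial time, from $O(n)$ adaptively chosen perturbations of at most $2D$ genes and $O(n\log n)$ single-cell snapshots in total. Both bounds are optimal. Feedback, outdegrees and mixing times are unrestricted, and effects along different paths may cancel. The same strategy finds the edges and signs of a system of differential equations whose unknown rules have bounded derivatives and are uniformly strictly monotone in each input. If a perturbation can instead make a gene product degrade rapidly, single-gene perturbations suffice for noisy boolean networks, without the assumption on signs.

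*Keywords:* Genetic network; Gene disruption; Boolean network; Stochastic gene expression; Design of experiments

## 1. Introduction

A direct way to learn how genes regulate one another is to disrupt or overexpress a few of them and measure the rest. Such measurements are now made on individual cells [5]. Each cell is destroyed when it is measured, so the data are snapshots, and a cell tolerates only a few simultaneous changes. The question is how many perturbations are needed under these restrictions.

Akutsu et al. [1] studied this question for static boolean networks. They defined the *cost* of an experiment as the number of perturbed genes. For indegree $D$, they showed that $O(n^{2D})$ experiments of cost $2D$ suffice and that $\Omega(n^D)$ experiments of bounded cost are necessary. Since even $n^2$ experiments were out of reach, they asked what can be found with $O(n)$, and gave a heuristic that finds some of the edges. They set real-valued rules aside, mainly because no functional form for them was established, and they called for work on probabilistic models.

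The main contribution of this paper is a strategy that identifies the whole network with $O(n)$ perturbations of the same cost $2D$ in a probabilistic model. In this model, genes update asynchronously, every gene is noisy even when perturbed, and every input is an activator or a repressor. The strategy also applies to strictly monotone real-valued rules of unknown form. The lower bound of [1] already holds for a single AND node, so the restriction to activators and repressors does not by itself remove it. Our results leave the noise-free bounds unchanged.

Many other methods have been proposed. Noisy boolean networks and Ising models can be learned when state transitions are observed [2,3]. For static data with feedback, $n$ perturbations suffice in linear models [10], and infinitesimal perturbations determine the normalized Jacobian at a stable equilibrium [7,11]. Identifiability from stationary distributions has been studied for linear stochastic dynamics [16,17], and for a parametric class of contractive dynamics with small noise and dense perturbations [17]. Inference methods for asymmetric Ising models [4] and nonlinear diffusions [13] come without worst-case bounds on the number of experiments. The design in [14] handles general cyclic causal models, but assumes faithfulness, and its cost grows with the largest strongly connected component. We know of no earlier near-linear worst-case bound for nonlinear networks observed in finitely many snapshots under perturbations of bounded cost.

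We explain the difficulty before giving formal definitions. One would like to perturb a gene $u$ and list the genes that respond. This list may be too long, because a network with memory can move to a different global regime. It may also miss a target $v$, because an indirect path can cancel the edge from $u$ to $v$. We deal with these problems in three steps.

1. We use the residual fluctuation of $u$ within one perturbed population. Its current value was drawn recently, so it is almost independent of distant genes, however slowly the network mixes.
2. Cancellation can hide this fluctuation from $v$ alone, but not from $v$ and its other inputs taken together.
3. A linear program turns these ambiguous dependences into a graph of bounded indegree. Inputs that hide one another form small strongly connected sets of this graph, and we perturb each such set in the next round. After $D$ rounds, every gene has a list of constant size containing all its inputs.

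Table 1 summarizes the results. All our strategies use $O(n)$ distinct perturbations and run in polynomial time.

**Table 1.** Number of experiments for indegree at most $D$. One experiment yields one global state. The parameters $D,\Lambda,\eta$ of Section 2 are fixed.

| Network | Perturbations | Cost | Number of experiments |
|---|---|---|---|
| Noise-free boolean [1] | Perfect | $2D$ | $\Omega(n^D)$, $O(n^{2D})$ |
| Noisy boolean, signed | Leaky | $2D$ | $\Theta(n\log n)$ |
| Real-valued, strictly monotone (edges and signs) | Leaky disruptions | $2D$ | $\Omega(n)$, $O(n\log n)$ |
| Noisy boolean, signed | Perfect, with bounded time and a common initial distribution | $2D$ | $O(n\log n)$ |
| Noisy boolean, arbitrary rules | Fast degradation | $1$ | $\Theta(n\log n)$ |

Several tools are borrowed. Moment balance equations have been used for inference in [4,8,13]. Finite speed of propagation is standard for interacting particle systems [12]. The rounding step follows Hochbaum [9], and the growth of components resembles Borůvka's algorithm [15]. The final comparison of two candidate input sets is the idea of [1, Proposition 4], and our lower bound is of the type known for noisy queries [6].

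## 2. A stochastic model of a genetic network

Fix known constants $D\ge1$, $\Lambda\ge1$ and $0<\eta\le1/4$. Constants in asymptotic notation may depend on them.

Let $V$ be a set of $n$ genes. Each gene $v$ has an unknown set of *inputs* $A_v\subseteq V\setminus\{v\}$ with $|A_v|\le D$. We put $B_v=A_v\cup\{v\}$. The *edges* are the pairs $(u,v)$ with $u\in A_v$, and $\operatorname{dist}(u,v)$ is the length of a shortest directed path from $u$ to $v$. A *global state* is a vector $x=(x_v)_{v\in V}$, and $x_W$ is its restriction to $W$.

### 2.1. Networks

In a *noisy boolean network*, states lie in $\{0,1\}^V$. Gene $v$ has an unknown rate $\lambda_v\in[1,\Lambda]$ and an unknown *rule*
$$F_v:\{0,1\}^{A_v}\to[\eta,1-\eta].$$
It updates at the rings of a Poisson clock of rate $\lambda_v$. Each ring carries a uniform *mark* in $[0,1]$, and $v$ takes the value $1$ if and only if the mark is at most $F_v(x)$. All clocks and marks are independent.

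Let $\partial_uF_v$ be the change in $F_v$ when $x_u$ goes from $0$ to $1$. We require $\max|\partial_uF_v|\ge\eta$ for every $u\in A_v$. The network is *signed* if each $\partial_uF_v$ is everywhere nonnegative (activation) or everywhere nonpositive (repression). The *drift* of $v$ is $b_v(x)=\lambda_v(F_v(x)-x_v)$.

For example, a boolean function $f_v$ whose output is inverted with probability $p_v\in[\eta,\frac12-\eta]$ gives $F_v=p_v+(1-2p_v)f_v$. This rule is signed if $f_v$ is an AND or OR of literals, a threshold function or a nested canalizing function.

In a *real-valued network*, states lie in $[0,1]^V$ and
$$\frac{dx_v}{dt}=b_v(x_{B_v}).$$
The unknown drift $b_v$ is continuously differentiable. It is nonnegative when $x_v=0$ and nonpositive when $x_v=1$. The absolute values of $b_v$ and of its partial derivatives are at most $\Lambda$, and $|\partial b_v/\partial x_u|\ge\eta$ everywhere for $u\in A_v$. By continuity, each edge has a sign. No functional form is assumed, and a gene may regulate itself.

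### 2.2. Experiments

A *perturbation* disrupts or overexpresses each gene of a set $S$. Its *cost* is $|S|$. Perturbations are *leaky*: at the rings of its own Poisson clock of rate $\lambda_u\in[1,\Lambda]$, a gene $u\in S$ draws an independent new value from an unknown distribution $Q_u$, and it is constant between rings. Let $q_u$ be the mean of $Q_u$.

- In a boolean network, disruption replaces $F_u$ by a constant $q_u^0$, and overexpression replaces it by a constant $q_u^1$. These lie in $[\eta,1-\eta]$ and satisfy $q_u^1-q_u^0\ge\eta$.
- In a real-valued network we use only disruptions, and $Q_u$ is any distribution on $[0,1]$ with variance at least $\eta/2$.

The variance is at least $\eta/2$ in the boolean case too. In the example above, one may take $q_u^0=p_u$ and $q_u^1=1-p_u$. This means that the imposed constant rule fails as often as the original rule did.

An *experiment* applies a perturbation and returns one global state. The perturbed network starts from an initial distribution and is observed at a time $t$ uniform in $[0,T]$. Neither the initial state nor $t$ is revealed. The initial distribution and $T$ may depend arbitrarily on the network and the perturbation. We require only that $T\ge T_0$, where $T_0$ is a sufficiently large constant depending on $D,\Lambda,\eta$. Experiments use independent randomness, and repetitions of a perturbation have the same distribution.

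This includes static observation: if the initial distribution is stationary for the perturbed network, an experiment returns a sample from it. However, we never require the network to approach stationarity.

To *identify* a boolean network is to output every $A_v$, and every value of every $F_v$ within $\eta/5$. This determines the signs of a signed network, and it determines $f_v$ exactly in the example above. To identify a real-valued network is to output its edges and their signs.

Below, $x$ denotes the observed state and $L$ the generator of the perturbed process $X$. We have $Lx_v=b_v$ for $v\notin S$ and $Lx_u=\lambda_u(q_u-x_u)$ for $u\in S$. No two genes jump simultaneously, so $L(gh)=gLh+hLg$ when $g$ and $h$ depend on disjoint sets of genes.

**Proposition 1.** *The following hold for every perturbation.*

(i) *If a polynomial $g$ takes its values on the state space in an interval of length $1$, then $|E[Lg(x)]|\le1/T$.*

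(ii) *The clock of a perturbed gene has no ring in $[0,t]$ with probability at most $1/T$. The joint law of $k$ perturbed genes is within $k/T$, in total variation, of the product of their distributions $Q_u$.*

(iii) *In a boolean network, $\Pr(x_W=z)\ge\frac12(\eta/2)^{|W|}$ for all $W$ and $z\in\{0,1\}^W$.*

**Proof.** By Dynkin's formula, $E[Lg(x)]=(E[g(X(T))]-E[g(X(0))])/T$, which gives (i).

The probability of no ring is at most $T^{-1}\int_0^Te^{-t}\,dt\le1/T$. Given that all $k$ clocks have rung, the $k$ values are independent with laws $Q_u$. This gives (ii).

For (iii), we have $t\ge1$ with probability at least $1/2$. Given such a $t$, each clock rings in $[t-1,t]$ with probability greater than $1/2$. A last mark below $\eta$ forces the value $1$, and a last mark above $1-\eta$ forces the value $0$, whatever the inputs are. These events are independent for different genes. □

## 3. Upper and lower bounds on the number of experiments

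### 3.1. A lower bound

**Proposition 2.** *Suppose that the cost is at most a constant $C$. A strategy that identifies every signed noisy boolean network with probability at least $1/2$ needs $\Omega(n)$ distinct perturbations and $\Omega(n\log n)$ experiments in the worst case, even for indegree $1$. For real-valued networks, $\Omega(n)$ distinct perturbations are needed.*

**Proof.** Divide the genes into $m=\lfloor n/2\rfloor$ known pairs, leaving one gene isolated if $n$ is odd. In a pair $\{u,v\}$, let
$$F_u=\tfrac14+\tfrac12x_v,\qquad F_v=\tfrac34-\tfrac12x_u,$$
or exchange the roles of $u$ and $v$. Choose between these two *types* uniformly and independently for each pair. Let all rates be $1$, let $q^0=1/4$ and $q^1=3/4$ for all genes, and let all observations be stationary.

An unperturbed pair moves around its four states at rate $3/4$ in one direction and $1/4$ in the other. Its stationary law is therefore uniform for both types. For a perturbed pair, each state has probability at least $\beta=\eta^2/8$ by Proposition 1(iii).

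Fix the random choices of the strategy. The likelihood of the observations factors over the pairs, so the types remain independent given the observations. If a pair has been perturbed in $k$ experiments, each of its types has conditional probability at least $\beta^k/2$.

After at most $N$ experiments, at least $m/2$ pairs have been perturbed at most $2CN/m$ times. If $N\le m\ln m/(4C\ln(1/\beta))$, the probability of success is thus at most
$$\left(1-\frac1{2\sqrt m}\right)^{m/2}\le e^{-\sqrt m/4}.$$
With at most $(m-2)/C$ distinct perturbations, two pairs are never perturbed, and the probability of success is at most $1/4$.

For real-valued networks, use the same drifts and start from the state in which all values are $1/2$. An unperturbed pair stays there for both types, so the last argument applies. □

### 3.2. A strategy based on influence

We first solve a combinatorial problem. A *query* is a set $S\subseteq V$. Its answer is a family $J(S)$ of pairs $(u,Z)$ with $u\in S$, $Z\subseteq V\setminus S$ and $|Z|\le D$. Such a pair reports that $u$ has influence on $Z$ when $S$ is disrupted.

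We assume that there are unknown sets $N(w)\subseteq V$, of size at most a constant $K$ and independent of $S$, such that every answer satisfies the following conditions.

(a) If $u\in S\cap A_v$ and $v\notin S$, then $(u,B_v\setminus S)\in J(S)$.

(b) If $(u,Z)\in J(S)$, then $u\in N(w)$ for some $w\in Z$.

(c) If $A_v\subseteq S$ and $(u,\{v\})\in J(S)$, then $u\in A_v$.

The answers are otherwise arbitrary. A report does not say which member of $Z$ is responsible. Moreover, a gene of large outdegree may belong to almost all the sets $N(w)$.

**Theorem 3.** *Under (a)–(c), all sets $A_v$ can be found in polynomial time by $O(n)$ queries of size at most $2D$, made in $D+1$ rounds. The constant depends only on $D$ and $K$.*

**Proof.** We construct directed graphs $\Gamma_0\subseteq\Gamma_1\subseteq\dots\subseteq\Gamma_D$ on $V$, where $\Gamma_0$ has no arcs. For $k=1,\dots,D$, round $k$ consists of three steps.

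1. Query every nonempty set $S$ with $|S|\le D$ that induces a strongly connected subgraph of $\Gamma_{k-1}$. This includes all singletons. Earlier answers are reused.
2. Minimize $\kappa$ over real numbers $y_{uw}\ge0$ subject to
$$\sum_{w\in Z}y_{uw}\ge1\ \text{ for every pair }(u,Z)\text{ reported in Step 1},\qquad \sum_u y_{uw}\le\kappa\ \text{ for every }w.$$
3. Obtain $\Gamma_k$ by adding to $\Gamma_{k-1}$ all arcs $(u,w)$ with $y_{uw}\ge1/D$.

Since $|Z|\le D$, the graph $\Gamma_k$ has an arc from $u$ into $Z$ for every pair $(u,Z)$ reported in round $k$.

By (b), setting $y_{uw}=1$ for $u\in N(w)$ and $y_{uw}=0$ otherwise is feasible with $\kappa=K$. Hence each round adds at most $DK$ arcs entering any node, and $\Gamma_D$ has indegree at most $D^2K$. Let $U_v$ be the set of nodes with a path of length at most $D$ to $v$ in $\Gamma_D$. Then
$$|U_v|\le M:=(D^2K+1)^D.$$

Next we show that $A_v\subseteq U_v$. Fix $v$, and let $H_k$ be the subgraph of $\Gamma_k$ induced by $B_v$. Call a strongly connected component of $H_k$ a *trap* if it does not contain $v$ and no arc of $H_k$ leaves it. We claim that every trap of $H_k$ has more than $k$ nodes.

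This is clear for $k=0$. Let $S'$ be a trap of $H_k$ with $k\ge1$. No arc of $H_{k-1}$ leaves $S'$, so $S'$ contains a trap $S$ of $H_{k-1}$. By induction, $|S|\ge k$. The set $S$ is contained in $A_v$ and is strongly connected in $\Gamma_{k-1}$, so it is queried in round $k$. For any $u\in S$, condition (a) gives $(u,B_v\setminus S)\in J(S)$. Thus $H_k$ has an arc from $u$ to a node outside $S$. That node lies in $S'$, because $S'$ is a trap. Therefore $|S'|>|S|\ge k$, which proves the claim.

A trap is a subset of $A_v$, so $H_D$ has no trap. Every node of a finite directed graph reaches a strongly connected component that no arc leaves. Hence every node of $H_D$ reaches $v$. It does so in at most $D$ steps, because $|B_v|\le D+1$. This proves $A_v\subseteq U_v$.

In the last round, for every $v$, query all subsets of $U_v\setminus\{v\}$ of size at most $2D$. Put
$$P_v(S)=\{u:(u,\{v\})\in J(S)\}.$$
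By (a) and (c), $P_v(S)=A_v$ whenever $A_v\subseteq S$ and $v\notin S$.

Call a subset of $U_v\setminus\{v\}$ of size at most $D$ a *candidate*. Accept a candidate $A$ if $P_v(A\cup A')=A$ for every candidate $A'$. The set $A_v$ is accepted. Conversely, an accepted set satisfies $A=P_v(A\cup A_v)=A_v$.

Finally, a set queried in one of the first $D$ rounds lies in $U_w$ for each of its members $w$. So every query is a subset of size at most $2D$ of some $U_w$, and there are at most $n(M+1)^{2D}$ distinct queries. Each linear program has polynomial size. □

### 3.3. Measuring influence in snapshots

We now obtain answers satisfying (a)–(c). The argument covers signed boolean networks and real-valued networks together.

Disrupt a set $S$. Let $u\in S$ and $W\subseteq V\setminus\{u\}$ with $1\le|W|\le D$. Let $y$ have law $Q_u$ and be independent of the experiment. Define
$$d_S(u,W)=\sup_\varphi\big|E[\varphi(x_u,x_W)]-E[\varphi(y,x_W)]\big|.$$
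The supremum is over functions that are $1$-Lipschitz in the maximum norm, on $\{0,1\}^{|W|+1}$ or $[0,1]^{|W|+1}$ as appropriate. The values of such a function lie in an interval of length $1$. Put
$$\alpha=(\eta/2)^{D+1},\qquad \ell=(D+4)\Lambda,\qquad \varepsilon=\frac{\alpha}{8\ell},$$
and assume $T_0\ge4/\varepsilon$.

First we show that an edge cannot be hidden completely.

**Proposition 4.** *In a signed boolean network or a real-valued network, if $u\in S\cap A_v$ and $v\notin S$, then $d_S(u,B_v\setminus\{u\})\ge4\varepsilon$.*

**Proof.** Let $W=B_v\setminus\{u\}$ and
$$\varphi(x_u,x_W)=L\big((x_u-q_u)x_v\big)=(x_u-q_u)\big(b_v(x_u,x_W)-\lambda_ux_v\big).\tag{1}$$
Proposition 1(i) gives $|E[\varphi(x_u,x_W)]|\le1/T\le\alpha/2$.

The first factor on the right of (1) is bounded by $1$ and is $1$-Lipschitz. The second is bounded by $2\Lambda$ and is $(D+2)\Lambda$-Lipschitz. Thus $\varphi$ is $\ell$-Lipschitz.

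Since $y$ is independent of $x$ and has mean $q_u$,
$$E[\varphi(y,x_W)]=E[(y-q_u)\,b_v(y,x_W)].\tag{2}$$
In a boolean network, (2) equals $\lambda_vq_u(1-q_u)E[\partial_uF_v]$. The function $\partial_uF_v$ has constant sign, and its absolute value is at least $\eta$ on some assignment to at most $D-1$ genes. By Proposition 1(iii), $|E[\partial_uF_v]|\ge(\eta/2)^D$. So (2) has absolute value at least $\alpha$.

In a real-valued network, let $y'$ be a further independent copy of $y$. Then (2) equals
$$\tfrac12E\big[(y-y')\big(b_v(y,x_W)-b_v(y',x_W)\big)\big].$$
The integrand has constant sign and absolute value at least $\eta(y-y')^2$. So (2) has absolute value at least $\eta\operatorname{Var}(y)\ge\alpha$.

In both cases, $d_S(u,W)\ge\alpha/(2\ell)=4\varepsilon$. □

Note that $B_v\setminus\{u\}$ cannot be replaced by $\{v\}$. Take three genes with rates $1$, let $F_w=\frac14+\frac12x_u$ and $F_v=\frac58+\frac18x_u-\frac12x_w$, and disrupt $u$. In the stationary state, (1) has mean zero, and so does its analogue for $w$. This gives $\operatorname{Cov}(x_u,x_w)=\frac14\operatorname{Var}(x_u)$ and then $\operatorname{Cov}(x_u,x_v)=0$. Thus $v$ is independent of its input $u$.

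Next we show that dependence on a perturbed gene is local, uniformly in $T$ and in the initial distribution. Put
$$s=\ln(4D/\varepsilon),\qquad R=\lceil e^2(D+1)\Lambda s\rceil,\qquad N(w)=\{u:\operatorname{dist}(u,w)<R\}.$$
The indegree bound gives $|N(w)|\le K:=(D+1)^R$.

**Proposition 5.** *We have $d_S(u,W)\le\varepsilon$ in each of the following cases:*

(i) *$u\notin N(w)$ for all $w\in W\setminus S$;*

(ii) *$W\setminus S=\{v\}$ and $A_v\subseteq S\setminus\{u\}$.*

**Proof.** Let $\sigma$ be the last ring of the clock of $u$ in $[0,t]$. Construct a second trajectory $\tilde X$ by replacing the value drawn by $u$ at time $\sigma$ with $y$. Keep the initial state, all clocks, and all other marks and draws. If there is no ring, put $\tilde X=X$.

The state $\tilde x=\tilde X(t)$ has the same law as $x$. Moreover, $\tilde x_u=y$ except with probability at most $1/T$. Comparing $\varphi(\tilde x_u,\tilde x_W)$ with $\varphi(y,x_W)$, we obtain
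$$d_S(u,W)\le\frac1T+\sum_{w\in W\setminus S}E|\tilde x_w-x_w|.\tag{3}$$
Genes of $S\setminus\{u\}$ contribute nothing, since their trajectories are unchanged. In case (ii), the trajectories of all inputs of $v$ are unchanged, and hence so is that of $v$. This proves (ii).

For (i), condition on $t$ and on the clock of $u$, and suppose that $\sigma$ exists. For $0\le r\le t-\sigma$, let $\delta_w(r)$ be the conditional expectation of $|\tilde X_w(\sigma+r)-X_w(\sigma+r)|$. For $w\ne u$, we claim that
$$\delta_w(r)\le\Lambda\sum_{a\in B_w}\int_0^r\delta_a(r')\,dr'.\tag{4}$$
If $w\in S$, the left side is zero. Otherwise, in a real-valued network, (4) follows by integrating the two differential equations, which have the same value of $w$ at time $\sigma$. In a boolean network, a disagreement at $w$ can arise only when its clock rings while one of its inputs disagrees. This clock is independent of the conditioning and has rate at most $\Lambda$. So the right side of (4) bounds the expected number of such rings.

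It follows by induction on $j$ that
$$\operatorname{dist}(u,w)\ge j\quad\Longrightarrow\quad\delta_w(r)\le\frac{((D+1)\Lambda r)^j}{j!}.\tag{5}$$
Indeed, the case $j=0$ is trivial. If $\operatorname{dist}(u,w)\ge j\ge1$, then $w\ne u$ and $\operatorname{dist}(u,a)\ge j-1$ for all $a\in B_w$, so (4) gives the induction step.

For $j=R$ and $r\le s$, the bound in (5) is at most $e^{-R}\le e^{-s}$, because $R!\ge(R/e)^R$. Also, the probability that $\sigma$ exists and $t-\sigma>s$ is at most $e^{-s}$. Therefore (3) is at most $1/T+2De^{-s}\le\varepsilon$. □

### 3.4. The upper bound

**Theorem 6.** *Fix $D,\Lambda,\eta$. Every signed noisy boolean network, and every real-valued network as defined in Section 2, can be identified with probability at least $1-1/n$ from $O(n)$ leaky perturbations of cost at most $2D$, each repeated $O(\log n)$ times. The strategy has $D+2$ rounds and runs in polynomial time.*

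**Proof.** *Finding the edges.* To answer a query $S$, we disrupt $S$ and estimate all the numbers $d_S(u,W)$ within $\varepsilon$, as follows.

The $1$-Lipschitz functions with $\varphi(0)=0$ have a finite $\varepsilon/8$-net in the uniform norm, whose size depends only on $D$ and $\varepsilon$. Restricting the supremum to this net changes it by at most $\varepsilon/4$. Replacing $y$ by the value $x'_u$ from a second, independent experiment changes it by at most $1/T\le\varepsilon/4$, by Proposition 1(ii).

It remains to estimate, within $\varepsilon/2$, the means of $O(n^D)$ random variables
$$\varphi(x_u,x_W)-\varphi(x'_u,x_W)\in[-1,1].$$
By Hoeffding's inequality, $O(\log n)$ pairs of experiments do this simultaneously, with failure probability at most $c/n^2$ for any prescribed constant $c>0$.

Put $(u,W\setminus S)$ in $J(S)$ whenever the estimate of $d_S(u,W)$ exceeds $5\varepsilon/2$. If the estimates are accurate, Proposition 4 gives (a), Proposition 5(i) gives (b), and Proposition 5(ii) gives (c).

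Run the strategy of Theorem 3, stopping if it exceeds its bound on the number of queries. For small enough $c$, all answers are accurate with probability at least $1-1/(2n)$. In that event, we obtain every $A_v$.

*Finding boolean rules.* Fix $v$. For each $a\in\{0,1\}^{A_v}$, disrupt the inputs $u$ with $a_u=0$ and overexpress the other inputs. Under this perturbation, let
$$m_a=E[x_v],\qquad G_{a,z}=\Pr(x_{A_v}=z).$$
Regard $F_v$ as a vector, and use the maximum norm and its induced matrix norm. Proposition 1(i) with $g=x_v$ gives $\|GF_v-m\|\le1/T$. By Proposition 1(ii), $G$ is within $2D/T$ of
$$\bigotimes_{u\in A_v}\begin{pmatrix}1-q_u^0&q_u^0\\1-q_u^1&q_u^1\end{pmatrix}.$$
Each factor has determinant at least $\eta$, so the inverse of this product has norm at most $(2/\eta)^D$.

For any constant $\tau>0$, $O(\log n)$ repetitions give estimates $\hat G$ and $\hat m$ with errors at most $\tau$. If $\tau+2D/T\le\frac12(\eta/2)^D$, then $\hat G$ is invertible and $\|\hat G^{-1}\|\le2(2/\eta)^D$. Hence
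$$\|\hat G^{-1}\hat m-F_v\|\le2(2/\eta)^D(2\tau+1/T).$$
This is at most $\eta/5$ for small $\tau$ and large $T_0$.

*Finding real-valued signs.* Disrupt $A_v$, and suppose that $u\in A_v$ is an activator. Let $\sigma$ be as in Proposition 5. When $\sigma$ exists, fix all randomness except the value drawn by $u$ at time $\sigma$. Then $x_v$ is a function $\psi$ of that value.

For two values $y_1>y_2$, the difference $h$ between the corresponding trajectories of $v$ satisfies $h(\sigma)=0$ and
$$h'=c_1(y_1-y_2)+c_2h,$$
with time-dependent coefficients $c_1\ge\eta$ and $|c_2|\le\Lambda$. Therefore
$$\frac{\psi(y_1)-\psi(y_2)}{y_1-y_2}\ge\frac{\eta}{\Lambda}\left(1-e^{-\Lambda(t-\sigma)}\right).$$
The right side is nonnegative, and it is at least $\eta/(2\Lambda)$ if $t-\sigma\ge1/\Lambda$. The probability that $\sigma$ exists and $t-\sigma\ge1/\Lambda$ is at least $e^{-1}-1/T\ge1/3$.

Since $Q_u$ has variance at least $\eta/2$, the two-copy identity used in Proposition 4 gives $E[(x_u-q_u)x_v]\ge\eta^2/(12\Lambda)-1/T$. As $|E[x_u]-q_u|\le1/T$, we obtain, for large $T_0$,
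$$\operatorname{Cov}(x_u,x_v)\ge\frac{\eta^2}{12\Lambda}-\frac2T\ge\frac{\eta^2}{24\Lambda}.$$
For a repressor, the same bound holds for $-\operatorname{Cov}(x_u,x_v)$. Thus $O(\log n)$ repetitions determine the sign.

In either model, this last round uses at most $2^Dn$ perturbations, and its total failure probability can be made at most $1/(2n)$. □

By Proposition 2, the number of perturbations is optimal up to a constant factor in both models. For boolean networks, so is the number of experiments.

## 4. Strategies for other kinds of perturbations

This section concerns noisy boolean networks. For the perturbations below, Proposition 1(i) remains valid. So does Proposition 1(iii) for sets of unperturbed genes, since its proof uses only their clocks and marks.

### 4.1. Perfect perturbations

A *perfect* perturbation holds each perturbed gene at $0$ or $1$ from time $0$, as in [1]. Leakage is unnecessary if the cells come from a common culture and are measured within a bounded time.

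**Theorem 7.** *Suppose that perturbations are perfect, that $T\ge T_0$ is the same fixed constant in all experiments, and that all experiments start from the same initial distribution, with the perturbed genes overwritten. Then the conclusion of Theorem 6 holds for signed noisy boolean networks, with constants that also depend on $T$.*

**Proof.** To answer a query $S$, use all $2^{|S|}$ assignments to $S$. For $W\subseteq V\setminus S$ with $1\le|W|\le D$, redefine $d_S(u,W)$ as the largest total variation distance between the laws of $x_W$ under two assignments that differ only at $u$. These numbers can be estimated within $\varepsilon$ from $O(\log n)$ repetitions. Define $J(S)$ by the same threshold as before.

To verify (a), let $u\in S\cap A_v$ and $v\notin S$. Choose an assignment $z$ to $A_v\setminus\{u\}$ with $|\partial_uF_v(z)|\ge\eta$, and assign $S\setminus\{u\}$ consistently with $z$. Let $E_0$ and $E_1$ denote expectations when $u$ is held at $0$ and at $1$.

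The function $h=F_v|_{x_u=0}-x_v$ now depends only on $B_v\setminus S$, and $|h|\le1$. Proposition 1 gives
$$|E_0h|\le1/T,\qquad |E_1h+E_1\partial_uF_v|\le1/T,\qquad |E_1\partial_uF_v|\ge(\eta/2)^D.$$
Hence $d_S(u,B_v\setminus S)\ge\frac12(\eta/2)^D-1/T\ge4\varepsilon$.

For (b) and (c), couple two assignments that differ only at $u$ by using the same observation time, clocks, marks, and initial state outside $u$. If $A_v\subseteq S\setminus\{u\}$, the two trajectories of $v$ coincide, which gives (c). Inequalities (4) and (5) hold with $\sigma=0$ and $r\le T$. Thus (b) holds if $N(w)$ is defined with a constant $R$ such that $D((D+1)\Lambda T)^R/R!\le\varepsilon$.

The rules are found as in Theorem 6, where $G$ is now the identity matrix. □

### 4.2. Perturbations of cost one

Under *degradation of $v$ at rate $\theta$*, gene $v$ keeps its rule but is also reset to $0$ at the rings of an independent Poisson clock of known rate $\theta$. The cost is $1$. When $\theta$ is large, a cell in which $v$ is expressed has almost always produced it very recently. The residual expression of $v$ therefore reports its current production rate.

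**Theorem 8.** *There is a constant $\theta_0=\theta_0(D,\Lambda,\eta)$ with the following property. For each fixed $\theta\ge\theta_0$, every noisy boolean network, signed or not, can be identified with probability at least $1-1/n$ from $O(\log n)$ experiments on the unperturbed network and on each of the $n$ single-gene degradations at rate $\theta$. The strategy is nonadaptive and runs in polynomial time. Its constants also depend on $\theta$.*

**Proof.** Degrade $v$. Let $W\subseteq V\setminus\{v\}$ with $|W|\le2D$, let $z\in\{0,1\}^W$, and let $g$ be the indicator of $x_W=z$. Then
$$L(x_vg)=\big(\lambda_vF_v-(\lambda_v+\theta)x_v\big)g+x_vLg,\qquad |Lg|\le2D\Lambda.$$
For $W=\emptyset$, Proposition 1(i) gives $E[x_v]\le2\Lambda/\theta$. For general $W$, it then gives
$$\big|\theta E[x_vg]-E[\lambda_vF_vg]\big|\le\frac1T+\frac{2(2D+1)\Lambda^2}{\theta}.$$
Put $\rho_W(z)=\theta\Pr(x_v=1\mid x_W=z)$. If $A_v\subseteq W$, dividing by $E[g]$ and using Proposition 1(iii) yields
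$$|\rho_W(z)-\lambda_vF_v(z_{A_v})|\le2(2/\eta)^{2D}\left(\frac1T+\frac{2(2D+1)\Lambda^2}{\theta}\right).\tag{6}$$

Fix a small constant $\tau<\eta/4$, and choose $\theta_0$ and $T_0$ so that (6) is at most $\tau/2$. The conditioning events have probability bounded below by a constant. Hence $O(\log n)$ repetitions give estimates $\hat\rho_W(z)$ within $\tau/2$, simultaneously for all $v,W,z$, with probability at least $1-1/(2n)$.

Let $P_v(W)$ be the set of $u\in W$ such that flipping $z_u$ changes $\hat\rho_W(z)$ by more than $\eta/2$ for some $z$. If $A_v\subseteq W$, the largest change is at least $\eta-2\tau$ for $u\in A_v$, and at most $2\tau$ for other $u$. So $P_v(W)=A_v$. We find $A_v$ by the acceptance test of Theorem 3, taking as candidates all subsets of $V\setminus\{v\}$ of size at most $D$. This needs no further experiments.

We now know $\lambda_vF_v$ within $\tau$. In the unperturbed network, Proposition 1 gives
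$$|E[\lambda_vF_v]-\lambda_vE[x_v]|\le1/T,\qquad E[x_v]\ge\eta/4.$$
From $O(\log n)$ unperturbed experiments, we estimate $E[\hat\rho_{A_v}(x_{A_v})]$ and $E[x_v]$ within $\tau$ for all $v$, with probability at least $1-1/(2n)$. Their ratio gives $\lambda_v$, and hence $F_v$, with error $O(\tau+1/T)$. The constant here depends only on $D,\Lambda,\eta$, so the error is at most $\eta/5$ for small $\tau$ and large $T_0$. □

Proposition 2 also holds for these experiments. With probability at least $e^{-\theta}$, no reset occurs in the last unit of time, so its proof applies with $\beta$ replaced by $e^{-\theta}\beta$.

## 5. Concluding remarks

We have shown that $\Theta(n)$ leaky perturbations of bounded cost and $\Theta(n\log n)$ snapshots are necessary and sufficient to identify a signed noisy boolean network of bounded indegree. The indegree affects the constants and the running time, but not the exponent of $n$ in the number of experiments. Since Theorem 3 uses only conditions (a)–(c), it may also apply to other models of gene expression.

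The constants in our worst-case analysis are very large, and they grow as the noise level tends to zero. We therefore do not claim a practical design for a whole genome. The queries actually made are governed by the optimal values of the linear programs, which can be much smaller than $K$. We have also assumed that all genes can be perturbed and observed, and that no input is arbitrarily weak.

Three questions remain open. The first is whether Theorem 6 holds for rules that are not signed. The second is whether it holds for perfect perturbations observed in the stationary state, which Theorem 7 does not cover. The third is whether the cost $2D$ in Theorem 6 can be replaced by a constant independent of $D$.

## References

[1] T. Akutsu, S. Kuhara, O. Maruyama, S. Miyano, Identification of genetic networks by strategic gene disruptions and gene overexpressions under a boolean model, Theoret. Comput. Sci. 298 (2003) 235–251.

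[2] T. Akutsu, S. Miyano, S. Kuhara, Inferring qualitative relations in genetic networks and metabolic pathways, Bioinformatics 16 (2000) 727–734.

[3] G. Bresler, D. Gamarnik, D. Shah, Learning graphical models from the Glauber dynamics, IEEE Trans. Inform. Theory 64 (2018) 4072–4080.

[4] S.L. Dettmer, H.C. Nguyen, J. Berg, Network inference in the nonequilibrium steady state, Phys. Rev. E 94 (2016) 052116.

[5] A. Dixit et al., Perturb-Seq: dissecting molecular circuits with scalable single-cell RNA profiling of pooled genetic screens, Cell 167 (2016) 1853–1866.

[6] U. Feige, P. Raghavan, D. Peleg, E. Upfal, Computing with noisy information, SIAM J. Comput. 23 (1994) 1001–1018.

[7] A.B. Gjuvsland, E. Plahte, Reconstruction of gene regulatory networks from steady state data, arXiv:1410.8768, 2014.

[8] A. Hilfinger, T.M. Norman, J. Paulsson, Exploiting natural fluctuations to identify kinetic mechanisms in sparsely characterized systems, Cell Systems 2 (2016) 251–259.

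[9] D.S. Hochbaum, Approximation algorithms for the set covering and vertex cover problems, SIAM J. Comput. 11 (1982) 555–556.

[10] A. Hyttinen, F. Eberhardt, P.O. Hoyer, Learning linear cyclic causal models with latent variables, J. Mach. Learn. Res. 13 (2012) 3387–3439.

[11] B.N. Kholodenko et al., Untangling the wires: a strategy to trace functional interactions in signaling and gene networks, Proc. Natl. Acad. Sci. USA 99 (2002) 12841–12846.

[12] T.M. Liggett, Interacting Particle Systems, Springer, New York, 1985.

[13] L. Lorch, A. Krause, B. Schölkopf, Causal modeling with stationary diffusions, Proc. AISTATS, 2024; arXiv:2310.17405.

[14] E. Mokhtarian, S. Salehkaleybar, A. Ghassami, N. Kiyavash, A unified experiment design approach for cyclic and acyclic causal models, J. Mach. Learn. Res. 24 (2023); arXiv:2205.10083.

[15] J. Nešetřil, E. Milková, H. Nešetřilová, Otakar Borůvka on minimum spanning tree problem, Discrete Math. 233 (2001) 3–36.

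[16] S. Salehkaleybar, One intervention per component is enough: towards identifiability in linear stochastic dynamics from steady state, arXiv:2609.19955, 2026.

[17] A. Zweig, Z. Lin, E. Azizi, D.A. Knowles, Towards identifiability of interventional stochastic differential equations, Proc. UAI, 2026; arXiv:2505.15987.
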